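# Estimating Labels from Fewer Sets than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we receive $n$ unlabeled samples, each a mixture of the same $k$ classes in known proportions. The mean map estimator recovers labels from such data, but it needs $n\ge k$. We determine when fewer sets are enough. If the distribution of the observations has no atoms, the class probabilities are identified, without any model, exactly when the groups of overlapping classes are faces of one regular triangulation of the normalized columns of the mixing matrix. If the proportions may be chosen and classes overlap only in pairs, then two sets suffice exactly when the overlap graph is a disjoint union of paths, three exactly when it is planar, and four always. If at most $s$ classes overlap, $2s$ well-chosen sets suffice, and this is optimal for $k>2s$. We give two estimators with finite-sample bounds. For fixed $n\ge2$ and the best choice of proportions, we show that the worst-case ambiguity per unit of Bayes error has order $k^{2/(n-1)}$.

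## 1 Introduction

Imagine a screening program that grades images on a ten-point scale. Two clinics share their images, but each discloses only its histogram of grades. An image may be borderline between grades four and five, though never between four and nine. We would like to learn the probability of every grade for every image.

Or imagine assigning short texts to the districts of a country, where a text can be ambiguous between two adjacent districts. Three platforms supply texts, each with a geographic breakdown of its users. There are hundreds of classes and only three sets.

Quadrianto et al. (2008) showed how to learn from such data. They estimate the mean operator of a conditional exponential family by inverting the matrix of label proportions. This takes at least as many sets as classes, so it applies to neither example. We ask: *when do fewer sets than classes determine the mean operator, and how few can there be?*

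At any one observation there are more unknowns than equations. However, the proportions also prescribe the total mass of each class. In certain configurations every local error moves these totals in a common direction, so errors cannot cancel. Correct totals then force correct probabilities almost everywhere.

We characterize these configurations (Theorem 5), count the sets needed to produce them (Theorem 7), and give estimators that exploit them (Theorems 8 and 10). The learner does not have to assume that few classes overlap. Uniqueness holds against all alternatives, and the remaining ambiguity can be bounded from unlabeled data.

**Problem Formulation** Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. The independent sets $X_1,\dots,X_n$ are drawn iid from
$$P_i=\sum_y\pi_{iy}P(\cdot\mid y).$$
The matrix $\pi$ is known. The class distributions are unknown and common to all sets. We count the test set as $X_n$, write $P=P_n$, and assume that its proportions $p_y=\pi_{ny}$ are positive. Expectations refer to the test distribution. After discarding redundant sets, $\pi$ has rank $n\le k$.

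*Table 1. Notation*

| Symbol | Meaning |
|---|---|
| $V$, $v_y$ | the matrix $V_{iy}=\pi_{iy}/p_y$ and its columns, whose last entry is 1 |
| $\eta(x)$ | the posterior $(p(y\mid x))_y$ under the test distribution |
| $r(x)$ | the vector of density ratios $(dP_i/dP)(x)$ |
| $\psi(x)$ | a feature map into a Hilbert space, of norm at most 1 |
| $\mu_{xy}$ | the mean operator $\mathbf E[\psi(x)\otimes\eta(x)]$ |

Bayes' rule gives $r=V\eta$. Call a measurable map $q$ into the probability vectors on $\mathcal Y$ *compatible* if
$$Vq(x)=r(x)\ \text{ almost surely},\qquad \mathbf Eq=p.\tag{1}$$
These are precisely the posteriors that could have produced $P_1,\dots,P_n$, with class distributions $q_y\,dP/p_y$. The *ambiguity* is
$$A=\sup_{q\text{ compatible}}\mathbf E\|q-\eta\|_1,$$
and the problem is *identified* if $A=0$.

The *overlap complex* $\mathcal K$ consists of those $S\subseteq\mathcal Y$ for which, with positive probability, $\eta_y(x)>0$ for all $y\in S$. It contains all singletons. If its members have at most two elements, we regard it as a graph.

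## 2 Identification

We will invert a different square submatrix of $V$ in each region of the observation space. The submatrices have to fit together, and triangulations describe how.

### 2.1 Regular Triangulations

A *basis* is a set $\sigma$ of $n$ labels whose columns form an invertible matrix $V_\sigma$. Let $W_\sigma$ be the $k\times n$ matrix with $V_\sigma^{-1}$ in the rows $\sigma$ and zeros elsewhere. Put $d_{\sigma y}=e_y-W_\sigma v_y$, which vanishes exactly when $y\in\sigma$. For every $q\in\mathbb R^k$,
$$q-W_\sigma Vq=\sum_{y\notin\sigma}q_y\,d_{\sigma y}.\tag{2}$$

**Definition 1** *A vector $h\in\mathbb R^k$ is generic if $\langle h,d_{\sigma y}\rangle\neq0$ for all bases $\sigma$ and all $y\notin\sigma$. Its regular triangulation is*
$$T(h)=\{\sigma:\langle h,d_{\sigma y}\rangle>0\text{ for all }y\notin\sigma\}.$$
*A face is a subset of a member of $T(h)$.*

Generic vectors are dense. Geometrically, we lift $v_y$ to height $h_y$ and take the lower facets of the convex hull. The following facts are standard (De Loera et al., 2010).

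**Lemma 2** *Let $T=T(h)$. For $r\in\operatorname{conv}\{v_y\}$, exactly one probability vector $q$ with $Vq=r$ is supported on a face of $T$. This vector, written $\beta_T(r)$, is the unique minimizer of $\langle h,q\rangle$ subject to $q\ge0$ and $Vq=r$. If a linear function $\ell$ satisfies $\ell(v_y)\le h_y$ for all $y$, with equality on $S$, then $S$ is a face.*

**Proof** The linear program is feasible and bounded, so it has a feasible basis with nonnegative reduced costs. These costs are $\langle h,d_{\sigma y}\rangle$, so the basis belongs to $T$. By (2), every $\sigma\in T$ with $W_\sigma r\ge0$ gives the unique minimizer. For the last claim, the uniform vector $q$ on $S$ attains the lower bound $\ell(Vq)$, and hence equals $\beta_T(Vq)$. ■

Three constants are attached to $T$:
$$\kappa_T=\min\bigl\{\|h\|_\infty:\ \langle h,d_{\sigma y}\rangle\ge\|d_{\sigma y}\|_1\text{ for all }\sigma\in T,\ y\in\mathcal Y\bigr\},$$
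$$D_T=\max_{\sigma\in T,\,y}\|d_{\sigma y}\|_1,\qquad \Lambda_T=\max_{\sigma\in T,\,i}\|W_\sigma e_i\|_1.$$
The first is finite because a large multiple of any height vector defining $T$ is feasible.

**Lemma 3 (Errors do not cancel)** *For any jointly distributed $\sigma\in T$ and probability vector $q$,*
$$\mathbf E\|q-W_\sigma Vq\|_1\le\kappa_T\,\bigl\|\mathbf E[q-W_\sigma Vq]\bigr\|_1.$$

**Proof** Let $h$ attain $\kappa_T$. Since $q\ge0$, equation (2) gives $\|q-W_\sigma Vq\|_1\le\langle h,q-W_\sigma Vq\rangle$. Take expectations and apply Hölder's inequality. ■

### 2.2 Identifying the Mean Operator

For a measurable map $g:\mathcal X\to T$, let $p_g=\mathbf E[W_{g(x)}r(x)]$. These are the proportions we obtain by pretending that only the labels in $g(x)$ occur at $x$. For every compatible $q$,
$$\mathbf E\|q-W_gr\|_1\le\kappa_T\|p-p_g\|_1,\qquad \|p-p_g\|_1\le D_T\Pr[y\notin g(x)].\tag{3}$$
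The first inequality is Lemma 3. The second is (2) applied to $\eta$.

Now define
$$p_T=\mathbf E\,\beta_T(r(x)),\qquad \gamma=\min_T\|p-p_T\|_1,$$
where $T$ ranges over the finitely many regular triangulations. The number $\gamma$ depends only on $\pi$ and the unlabeled distributions. It measures the ambiguity up to a factor that depends only on $\pi$.

**Theorem 4** *If $T$ attains $\gamma$, then $A\le2\kappa_T\gamma$. If $P$ has no atoms, then also $A\ge\gamma$.*

**Proof** Fix an order on $T$, and let $g(x)$ be the first $\sigma$ with $W_\sigma r(x)\ge0$. Then $W_gr=\beta_T(r)$. Applying (3) to both $q$ and $\eta$ gives the upper bound.

For the lower bound, Lemma 2 shows that every generic $h$ satisfies
$$\langle h,p\rangle=\mathbf E\langle h,\eta\rangle\ge\langle h,p_{T(h)}\rangle\ge\min_T\langle h,p_T\rangle.$$
By continuity the outer inequality holds for all $h$. No hyperplane separates $p$ from the points $p_T$, so $p=\sum_T\lambda_Tp_T$ for some convex weights $\lambda_T$.

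We use Lyapunov's theorem in the following form (Dvoretzky et al., 1951). If $P$ has no atoms and $F$ is an integrable function with finitely many coordinates, then there is a partition $(B_T)$ with $\mathbf E[F\,1_{B_T}]=\lambda_T\mathbf EF$.

Let $F$ list $\beta_T(r)$ and $\|\beta_T(r)-\eta\|_1$ for all $T$, and set $q=\beta_T(r)$ on $B_T$. Then $Vq=r$ and $\mathbf Eq=p$. Moreover,
$$\mathbf E\|q-\eta\|_1=\sum_T\lambda_T\mathbf E\|\beta_T(r)-\eta\|_1\ge\sum_T\lambda_T\|p_T-p\|_1\ge\gamma.\qquad■$$

One might expect the mean operator, which is only an average, to be easier to identify than the whole posterior. A single continuously distributed feature rules this out.

**Theorem 5** *If $P$ has no atoms, the following are equivalent.*

*(a) The problem is identified.*

*(b) $p=p_T$ for some regular triangulation $T$.*

*(c) There is a regular triangulation of which every member of $\mathcal K$ is a face.*

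*If some $f(x)=\langle w,\psi(x)\rangle$ takes every value with probability zero, these are also equivalent to:*

*(d) All compatible $q$ have the same mean operator $\mathbf E[\psi\otimes q]$.*

**Proof** Theorem 4 shows that (a) and (b) are equivalent. Under (b), inequality (3) gives $\eta=\beta_T(r)$ almost surely, which implies (c). The support of $\eta(x)$ belongs to $\mathcal K$ almost surely, so (c) and Lemma 2 give $\eta=\beta_T(r)$, which implies (b). Clearly (a) implies (d).

Suppose that (d) holds and that $z=q-\eta$ is nonzero for some compatible $q$. The coordinates $z_y$ span a nonzero finite-dimensional space $Z\subset L^2(P)$ of bounded functions. For any function $a$ orthogonal to $Z$ with $|a|\le\frac12$, the posterior $\eta+(\frac12+a)z$ is compatible. Comparing it with the case $a=0$ gives $\mathbf E[afz_y]=0$ for every $y$.

The component of $fz_y$ orthogonal to $Z$ is bounded. Taking $a$ to be a small multiple of it shows that it is zero. Multiplication by $f$ is therefore a symmetric operator on $Z$, and it has an eigenvector $u\ne0$. But then $f$ is constant on $\{u\ne0\}$, which has positive probability. This is a contradiction. ■

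For given $\pi$ and $\mathcal K$, condition (c) is a finite geometric test. No other property of the class distributions matters.

### 2.3 Special Cases

Suppose now that $p$ is fixed and that we may choose the other rows of $\pi$. Let $N(\mathcal K)$ be the least number of sets, including the test set, with which atomless problems with overlap complex $\mathcal K$ are identified. Every complex containing all singletons does occur: place small masses on the uniform vectors of its members, and fill up to $p$ with deterministic labels.

Given points $u_y\in\mathbb R^{n-1}$ and heights $h_y$, call $S$ a *lower simplex* if its points are affinely independent and some affine function equals $h_y$ at $u_y$ for $y\in S$ and is smaller than $h_y$ for $y\notin S$.

**Lemma 6** *$N(\mathcal K)\le n$ if and only if there are points in $\mathbb R^{n-1}$ and heights for which every member of $\mathcal K$ lies in a lower simplex. In particular, $N(\mathcal K)$ does not depend on $p$.*

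**Proof** Necessity follows from Theorem 5, since members of a regular triangulation are lower simplices. For sufficiency, pass to the affine hull of the points, which can only decrease $n$. With $\bar u=\sum_yp_yu_y$ and small $\tau>0$, put
$$\pi_{iy}=p_y\bigl(1+\tau(u_{yi}-\bar u_i)\bigr)\quad(i<n),\qquad\pi_{ny}=p_y.\tag{4}$$
The rows are probability vectors, and $v_y$ is an invertible linear image of $(u_y,1)$. Lower simplices persist under small changes of $h$, so we may take $h$ generic. They are then faces by Lemma 2, and Theorem 5 applies. ■

**Theorem 7**

*(i) $N(\mathcal K)\ge2$, with equality exactly when $\mathcal K$ is a disjoint union of paths, allowing isolated vertices.*

*(ii) If $\mathcal K$ is a graph, then $N(\mathcal K)\le4$, and $N(\mathcal K)\le3$ exactly when it is planar.*

*(iii) If all members of $\mathcal K$ have size at most $s$, then $N(\mathcal K)\le2s$. If $\mathcal K$ consists of all such sets and $k\ge s+2$, then*
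$$N(\mathcal K)=\min(2s,k-1).$$

**Proof** In an identified problem, Lemma 2 makes $V$ injective on the probability vectors supported on members of $\mathcal K$. Thus $V$ embeds the complex in an affine space of dimension $n-1$. This proves necessity in (i) and (ii).

For a union of paths, number the labels along the paths and take $u_y=y$ and $h_y=y^2$. The polynomial $(y-j)(y-j-1)$ shows that $\{j,j+1\}$ is a lower simplex.

For a planar graph we may assume $k\ge4$, since $N\le k$. Add edges until the graph is maximal planar, and hence 3-connected. By Steinitz's theorem it is the graph of a 3-polytope, whose facets are triangles because there are $3k-6$ edges. A Schlegel diagram based at one facet realizes all the other facets as lower simplices of a planar configuration (Ziegler, 1995, Chapters 4 and 5). Every edge lies in two facets, so Lemma 6 gives $N\le3$.

For (iii), we have $N\le k\le 2s$ if $k\le2s$. Otherwise take $u_y=(y,y^2,\dots,y^{2s-1})$ and $h_y=y^{2s}$. For $|S|=s$, the polynomial $\prod_{j\in S}(y-j)^2$ shows that $S$ is a lower simplex. So $N\le2s$, which also completes (ii).

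If $k\ge s+2$, we can instead take the $k-1$ vertices of a simplex at height $0$ and its barycenter at height $-1$. Omitting any one outer vertex leaves a lower simplex. Every set of size $s$ omits one, so $N\le k-1$.

Finally, suppose that $n<\min(2s,k-1)$ and that all sets of size $s$ are faces of $T(h)$. Some nonzero $z$, supported on $n+2$ labels, solves the $n+1$ equations $Vz=0$ and $\langle h,z\rangle=0$. After a change of sign it has at most $\lfloor(n+2)/2\rfloor\le s$ negative entries. These lie in some $\sigma\in T(h)$. By (2),
$$z=\sum_{y\notin\sigma}z_yd_{\sigma y},$$
with nonnegative coefficients that are not all zero. Hence $\langle h,z\rangle>0$, a contradiction. ■

In the screening example, it is enough that the ratio of the two histograms be strictly monotone in the grade. In the map example, three suitably composed sets suffice for any number of districts, provided the adjacency graph is planar.

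## 3 Convergence Bounds

We give two estimators. The first comes with an error bound that is valid whether or not the problem is identified. The second is a linear program and needs no search over triangulations. We then examine the cost of using few sets.

### 3.1 A Piecewise Mean Map

Let $\mathcal G$ be a countable class of measurable maps $g$, each taking values in some regular triangulation. Let $\kappa$, $D$ and $\Lambda$ bound the constants of these triangulations. For ordered grades, $g$ might threshold a linear score and return a pair of adjacent grades.

**Algorithm 1**

1. Split each $X_i$ into halves $X_i'$ and $X_i''$ of size $m_i$.
2. For $g\in\mathcal G$, let $\hat p_g=\sum_i m_i^{-1}\sum_{x\in X_i'}W_{g(x)}e_i$.
3. Choose $\hat g$ to minimize $\|p-\hat p_g\|_1$, and call the minimum $\hat\gamma$.
4. Return $\hat\gamma$ and $\hat\mu=\sum_i m_i^{-1}\sum_{x\in X_i''}\psi(x)\otimes W_{\hat g(x)}e_i$.

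When $n=k$ there is one basis and $\kappa=0$. Step 4 is then the estimator of Quadrianto et al. (2008).

Let $R_i=\mathbf E\sup_f|m_i^{-1}\sum_j\varepsilon_jf(x_j)|$ be the Rademacher average, under $P_i$, of the functions $x\mapsto\langle\xi,W_{g(x)}e_i\rangle$ with $g\in\mathcal G$ and $\xi\in\{\pm1\}^k$. With $M=\sum_im_i^{-1}$, set
$$\epsilon_1=2\sum_iR_i+\Lambda\sqrt{2M\log(2/\delta)},\qquad\epsilon_2=\Lambda\sqrt M+\Lambda\sqrt{2M\log(2/\delta)}.$$

**Theorem 8** *For arbitrary class distributions, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu_{xy}\|\le\kappa(\hat\gamma+\epsilon_1)+\epsilon_2\qquad\text{and}\qquad\hat\gamma\le D\inf_{g\in\mathcal G}\Pr[y\notin g(x)]+\epsilon_1.$$

**Proof** Since $dP_i=r_i\,dP$, the mean of $\hat p_g$ is $p_g$. Symmetrization bounds the expectation of $\sup_g\|\hat p_g-p_g\|_1$ by $2\sum_iR_i$. Replacing one point of $X_i'$ changes this supremum by at most $2\Lambda/m_i$. By McDiarmid's inequality it is at most $\epsilon_1$ with probability $1-\delta/2$. Together with (3), this proves the second claim.

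Given $\hat g$, the estimate $\hat\mu$ is a sum of independent vectors, where those from $X_i''$ have norm at most $\Lambda/m_i$. Its mean is $\mathbf E[\psi\otimes W_{\hat g}r]$, and its expected distance from this mean is at most $\Lambda\sqrt M$. By McDiarmid's inequality the distance is at most $\epsilon_2$ with probability $1-\delta/2$. By (3), the bias is at most
$$\mathbf E\|\eta-W_{\hat g}r\|_1\le\kappa\|p-p_{\hat g}\|_1\le\kappa(\hat\gamma+\epsilon_1).\qquad■$$

Thus agreement with the $k$ known proportions certifies the entire mean operator. To fit an exponential family, we minimize $f(\theta)-\langle\mu,\theta\rangle+\lambda\|\theta\|^2$, where $f$ is the average log-partition function on the test set. Let $\hat\theta$ be the minimizer for $\mu=\hat\mu$. Let $\theta^*$ be the minimizer for the empirical mean operator of the fully labeled test set.

**Corollary 9** *Suppose that the sets $\{x:g(x)=\sigma\}$ belong to a class of finite VC dimension, and that some $g\in\mathcal G$ satisfies $y\in g(x)$ almost surely. For fixed $\pi$, $\mathcal G$ and $\lambda>0$, both $\|\hat\mu-\mu_{xy}\|$ and $\|\hat\theta-\theta^*\|$ are $O_P(\sum_im_i^{-1/2})$.*

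**Proof** The functions defining $R_i$ are bounded combinations of a fixed number of indicators from a VC class, so $R_i=O(m_i^{-1/2})$ (Devroye & Lugosi, 2001, Chapter 3). Theorem 8 gives the first claim. The labeled empirical mean is within $O_P(m_n^{-1/2})$ of $\mu_{xy}$. By strong convexity the minimizer is a $\lambda^{-1}$-Lipschitz function of $\mu$ (Quadrianto et al., 2008, Lemma 6). ■

This is the rate that was previously obtained with at least $k$ sets.

### 3.2 Sorting with Many Classes

Step 3 of Algorithm 1 need not be convex. An alternative starts from any estimate $\hat r$ of the density ratios. On test points $x_1,\dots,x_m$, solve the linear program
$$\min_{q_1,\dots,q_m}\ \frac1m\sum_j\|Vq_j-\hat r(x_j)\|_1\qquad\text{subject to}\qquad\frac1m\sum_jq_j=p,\tag{5}$$
where the $q_j$ are probability vectors. Neither $\mathcal K$ nor $T$ appears in it. Write $\eta_j=\eta(x_j)$ and
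$$\nu=\max_y\|v_y\|_1,\qquad\epsilon=\frac1m\sum_j\|\hat r(x_j)-r(x_j)\|_1,\qquad\zeta=\Bigl\|p-\frac1m\sum_j\eta_j\Bigr\|_1.$$

**Theorem 10** *If every member of $\mathcal K$ is a face of a regular triangulation $T$, then almost surely every solution of (5) satisfies*
$$\frac1m\sum_j\|q_j-\eta_j\|_1\le\kappa_T\zeta+(\kappa_T+1)\Lambda_T(2\epsilon+\nu\zeta).$$
*Moreover, $\mathbf E\zeta\le\sqrt{k/m}$.*

**Proof** Start from the $\eta_j$ and scale down each label whose average exceeds $p_y$ until its average is $p_y$. At each $j$, give the removed mass to the other labels in proportion to their deficits. The result is feasible, and its average $\ell_1$ distance from the $\eta_j$ is $\zeta$. The optimum of (5) is therefore at most $\epsilon+\nu\zeta$. Consequently
$$b:=\frac1m\sum_j\|V(q_j-\eta_j)\|_1\le2\epsilon+\nu\zeta.$$

Choose $\sigma_j\in T$ containing the support of $\eta_j$, and let $\tilde q_j=W_{\sigma_j}Vq_j$. Since $\tilde q_j-\eta_j=W_{\sigma_j}V(q_j-\eta_j)$, the average of $\|\tilde q_j-\eta_j\|_1$ is at most $\Lambda_Tb$. Lemma 3, applied to a uniformly random index, gives
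$$\frac1m\sum_j\|q_j-\tilde q_j\|_1\le\kappa_T\Bigl\|p-\frac1m\sum_j\tilde q_j\Bigr\|_1\le\kappa_T(\zeta+\Lambda_Tb).$$
Adding the two bounds proves the first claim. Finally, $\operatorname{Var}\eta_y\le p_y$, so $\mathbf E\zeta\le\sum_y\sqrt{p_y/m}\le\sqrt{k/m}$. ■

If the sets are pooled with equal weights, then $r_i(x)=p(i\mid x)/p(n\mid x)$, and the denominator is at least $1/\nu$. On a Euclidean space, a universally consistent regression method (Stone, 1977) fitted on separate, growing samples therefore makes $\epsilon\to0$ in probability. With this choice, (5) is consistent for every identified problem without atoms.

### 3.3 Stability Bounds

In practice, labels outside the intended complex have small but positive probability. By (3), every $g:\mathcal X\to T$ gives
$$A\le2\kappa_TD_T\Pr[y\notin g(x)].\tag{6}$$
So the ambiguity is at most linear in the violation. For the path construction and the construction with $2s$ sets, $\kappa_T$ has an explicit bound.

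**Proposition 11** *Let $k>n$, $u_y=(y,\dots,y^{n-1})$ and $h_y=y^n$. Under (4), $h$ is generic and*
$$\kappa_{T(h)}\le\frac2{n!}\Bigl(\frac{k-1}2\Bigr)^n.$$

**Proof** For $y\notin\sigma$, the vector $d_{\sigma y}$ is supported on $n+1$ integers $y_0<\dots<y_n$ and annihilates polynomials of degree below $n$. It is therefore a multiple $c\ne0$ of their divided difference. Hence $\langle h,d_{\sigma y}\rangle=c$, and
$$\|d_{\sigma y}\|_1=|c|\sum_j\prod_{l\ne j}|y_j-y_l|^{-1}\le|c|\sum_j\frac1{j!\,(n-j)!}=\frac{2^n|c|}{n!}.$$
Replacing $h$ by the monic Chebyshev polynomial on $[1,k]$ leaves $c$ unchanged and gives $\|h\|_\infty\le2((k-1)/4)^n$. Multiply this vector by $2^n/n!$. ■

Some polynomial dependence on $k$ is unavoidable. For nearly deterministic labels we can determine the exponent of the ambiguity exactly. Let $\omega=\mathbf E[1-\max_y\eta_y]$ be the Bayes error.

**Theorem 12** *Fix $p$, let $2\le n\le k$, and put $L=n-1$. There is a mixing matrix with at most $n$ rows for which every problem satisfies*
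$$A\le2\bigl(Lk^{2/L}+1\bigr)\,\omega.$$
*For every mixing matrix of rank $n$, some atomless problem satisfies*
$$A>\Bigl(\frac{(k^{1/L}-1)^2}{2L}-2\Bigr)\omega.$$

**Proof** For the upper bound, choose distinct points $u_y\in\{0,\dots,\lceil k^{1/L}\rceil-1\}^L$ and use (4). Their squared distances lie in $[1,Lk^{2/L}]$. Let $c(x)$ be the Bayes classifier. Expanding the square and using (1) shows that
$$\mathbf E\sum_yq_y(x)\,\|u_y-u_{c(x)}\|_2^2$$
is the same for all compatible $q$. Hence $\mathbf E[1-q_{c(x)}(x)]\le Lk^{2/L}\omega$. The triangle inequality through $e_{c(x)}$ gives the claim.

For the lower bound, put $\rho=(k^{1/L}-1)^2/(4L)$. If $\rho<1$, any atomless problem with $\omega>0$ works, so assume $\rho\ge1$. Write $v_y=(u_y,1)$. We claim that no $h\in\mathbb R^k$ and $w_1,\dots,w_k\in\mathbb R^L$ satisfy
$$1\le B_{cy}:=h_y-h_c-\langle w_c,u_y-u_c\rangle\le\rho\qquad\text{for all }c\ne y.\tag{7}$$

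Suppose they do. Translate so that $u_1=0$, and change coordinates so that $L$ of the points with largest absolute determinant become the unit vectors. Cramer's rule gives $u_y\in[-1,1]^L$. Subtracting a linear function from $h$ makes $w_1=0$. With $B_{cc}=0$, we then have
$$\langle w_c,u_y\rangle=B_{1y}+B_{c1}-B_{cy}\in[-\rho,2\rho].$$
Thus $w_c\in[-\rho,2\rho]^L$, and the points $\xi_y=\rho u_y+w_y$ lie in a cube of side $5\rho$. They are separated, since
$$\|\xi_y-\xi_c\|_2^2\ge4\rho\langle u_y-u_c,w_y-w_c\rangle=4\rho(B_{cy}+B_{yc})\ge8\rho.$$
Open cubes of side $\sqrt{8\rho/L}$ centered at these points are disjoint. Comparing volumes gives
$$k\le\bigl(1+\sqrt{25L\rho/8}\bigr)^L<\bigl(1+2\sqrt{L\rho}\bigr)^L=k,$$
which proves the claim.

By Farkas' lemma there are $a_{cy},b_{cy}\ge0$, indexed by $c\ne y$, such that $\sum b>\rho\sum a$ and
$$\sum_{c,y}(b_{cy}-a_{cy})(e_y-e_c)=0,\qquad\sum_y(b_{cy}-a_{cy})(v_y-v_c)=0\ \text{ for each }c.$$
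Scale them so that $\sum b=1$. In $[0,1]$, take $k$ disjoint intervals of length $t=\min_yp_y/k$. On the $c$th interval set
$$\eta=e_c+\sum_ya_{cy}(e_y-e_c),\qquad q=e_c+\sum_yb_{cy}(e_y-e_c).$$
Elsewhere let $q=\eta$ be deterministic, chosen so that $\mathbf E\eta=p$. Then $q$ is compatible and $\omega\le t\sum a$. A vector with sum zero has $\ell_1$ norm at least twice the absolute value of any entry. Therefore
$$A\ge2t\Bigl(\sum b-\sum a\Bigr)>2(\rho-1)\omega.\qquad■$$

## 4 Extensions

A conditional exponential family gives every label positive probability. By Theorem 5, an atomless problem of this kind is never identified, among all posteriors, from $n<k$ sets. It can still be very nearly identified.

**Exponential Families** Suppose that $\psi(x)\in\mathbb R^{n-1}$ and
$$\eta_y(x)\propto\exp\bigl(t(\langle u_y,\psi(x)\rangle-h_y)\bigr),\qquad t>0,$$
where the $u_y$ affinely span $\mathbb R^{n-1}$ and $h$ is generic. Suppose also that the proportions are built from these same $u_y$ by (4). Then $A\le Ce^{-ct}$, with positive constants that depend only on $u$ and $h$.

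To see this, let $S$ be a non-face of $T(h)$. Consider the largest score $\langle u_y,a\rangle-h_y$ minus the smallest score in $S$. This is a nonnegative, convex, piecewise linear function of $a$, so it attains its minimum. By Lemma 2 the minimum is positive. Choose $c>0$ smaller than all these minima. The labels that score within $c$ of the best then form a face, which we extend to a basis $g(x)\in T(h)$. It follows that $\Pr[y\notin g(x)]\le ke^{-ct}$, and (6) applies. The constants in (6) do not depend on $p$ or $\tau$, because the vectors $d_{\sigma y}$ depend only on the points $u_y$.

For such designs, the number of sets is the feature dimension plus one, whatever the number of classes.

## 5 Related Work and Alternatives

**Full Rank** The setting, the mean map and the stability argument of Corollary 9 come from Quadrianto et al. (2008). They also discuss sorting by a set classifier for two classes, and (5) is a multiclass version of that idea. Zhang et al. (2022) reduce groups of $k$ sets to learning with label noise. Katz-Samuels et al. (2019) and Bonnet-Guerrini et al. (2026) treat unknown proportions under a full rank assumption. The latter work uses the relation $r=V\eta$, in another normalization, and lists rank deficiency as a failure mode. We know of no earlier characterization of identification below full rank in this setting.

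**Sparse Decoding** One can solve $Vq=r(x)$ separately at each $x$, as in compressed sensing for labels (Hsu et al., 2009). If $s$-sparsity is *assumed*, it is classical that $2s$ generic equations suffice. Uniqueness among all nonnegative vectors is instead governed by neighborly polytopes and takes $2s+1$ equations for large $k$ (Donoho & Tanner, 2005). Our moment curve construction is the classical one from that theory, with the known proportions supplying the last coordinate. Since the heights are arbitrary, the proportions supply every possible last coordinate at once. With two sets, distinct columns and $k\ge3$, pointwise decoding determines only posteriors concentrated on one extreme class, whereas Theorem 5 covers the whole path.

Low-dimensional label embeddings also underlie convex surrogate losses (Ramaswamy & Agarwal, 2016). Nueve et al. (2024) use them to recover the most likely label under an assumed noise bound.

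**Secondary Polytopes** When $r(x)$ is uniform on the convex hull of the columns, the $p_T$ are the normalized vertices of the secondary polytope of Gelfand et al. (1994). The separation step in Theorem 4 is the fiber polytope argument of Billera & Sturmfels (1992), applied to a general measure. In Theorem 12, adding a point to its gradient is the device of Minty (1962).

**Martingale Couplings** A compatible posterior couples $r(x)$ and $v_y$ as a martingale with known marginals. The supports of such couplings have been studied in one dimension by Beiglböck & Juillet (2016), and in higher dimensions by Ghoussoub et al. (2019) and De March & Touzi (2019). Closest to us, Yang & Yang (2026) characterize extreme and exposed mean-preserving spreads through unique couplings. The qualitative link between extremality and uniqueness in Theorem 5 is a finite counterpart of that principle. Our contributions are its connection to label proportions, the two-sided ambiguity bound, the equivalence for mean operators, the counts of sets, and the bounds of Section 3.

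## 6 Examples

We report no experiments. Two exact calculations illustrate the role of the mixing matrix.

**Three Grades, Two Sets** Let $p$ be uniform and let the other set have proportions $(\frac16,\frac13,\frac12)$. On two equally likely regions, let $\eta$ be $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$. The density ratio on the first region is $\frac23$, which $(\frac56,0,\frac16)$ explains equally well. But on either region, every alternative adds a positive multiple of $(1,-2,1)$. This loses mass from the middle grade, and no other point can restore it. The problem is identified.

Now change the proportions to $(\frac16,\frac12,\frac13)$. The posteriors $(\frac13,0,\frac23)$ and $(\frac13,\frac23,0)$ become compatible. They disagree with the true most likely label everywhere.

**Disjoint Segments Are Not Enough** Take the standard six-point configuration $a_j=4e_j$ and $b_j=e_j+(1,1,1)$, with $j$ read modulo 3 (De Loera et al., 2010). It lies in a plane, so (4) gives three sets. On three equally likely regions, let the posterior be uniform on $\{a_j,b_{j+1}\}$. These three segments are disjoint.

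Write $[a]$ for the unit vector of label $a$. The vectors
$$z_j=[a_{j+1}]+4[b_j]-[a_j]-4[b_{j+1}]$$
satisfy $Vz_j=0$ and $\sum_jz_j=0$. Adding $z_j/8$ on region $j$ gives a second compatible posterior. So a drawing without crossings does not by itself identify the problem, and regularity in Theorem 5 is needed.

## 7 Conclusion

For sets that share their class distributions, and observations without atoms, the number of sets needed depends on how the classes overlap. When the proportions can be chosen, that number is two for paths, three for other planar graphs, and four for all remaining graphs. When a VC class can locate the overlaps, a piecewise mean map retains the $m^{-1/2}$ rate and bounds its own error.

Using few sets costs stability. We found the exact exponent of this cost for nearly deterministic labels. The best exponent for general overlap complexes remains open.

## References

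Beiglböck, M., & Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44.

Billera, L., & Sturmfels, B. (1992). Fiber polytopes. *Annals of Mathematics*, 135.

Bonnet-Guerrini, R., Ioannou-Nikolaides, J., Petersen, T., & Piuri, V. (2026). Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

De Loera, J., Rambau, J., & Santos, F. (2010). *Triangulations*. Springer.

De March, H., & Touzi, N. (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Annals of Probability*, 47.

Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D., & Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 102.

Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1.

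Gelfand, I., Kapranov, M., & Zelevinsky, A. (1994). *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser.

Ghoussoub, N., Kim, Y.-H., & Lim, T. (2019). Structure of optimal martingale transport plans in general dimensions. *Annals of Probability*, 47.

Hsu, D., Kakade, S., Langford, J., & Zhang, T. (2009). Multi-label prediction via compressed sensing. *NIPS*.

Katz-Samuels, J., Blanchard, G., & Scott, C. (2019). Decontamination of mutual contamination models. *JMLR*, 20.

Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Nueve, E., Waggoner, B., Kimpara, D., & Finocchiaro, J. (2024). Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

Quadrianto, N., Smola, A., Caetano, T., & Le, Q. (2008). Estimating labels from label proportions. *ICML*.

Ramaswamy, H., & Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*, 17.

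Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

Yang, F., & Yang, K. H. (2026). Stochastic optimization and coupling. arXiv:2603.11448.

Zhang, J., Wang, Y., & Scott, C. (2022). Learning from label proportions by learning with label noise. arXiv:2203.02496.

Ziegler, G. (1995). *Lectures on Polytopes*. Springer.
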